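\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\par\smallskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Uniqueness of Equilibrium in Crowd Sensing with Passive Rewards on General Referral Networks with Heterogeneous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowd sensing platforms often pay recruiters a part of what their recruits earn. Kandhway and Kotnis modeled the resulting competition for tasks as a game. For a referral tree and identical linear costs, they showed that a pure Nash equilibrium which keeps the task queue stable is the only pure equilibrium. We determine exactly how far this conclusion extends. We allow any network in which each passive share is smaller than the share of the finisher, and we give each agent her own increasing, differentiable, convex cost. The conclusion holds for all such costs if and only if the reward sharing matrix satisfies an explicit sign condition, and it then also excludes mixed equilibria. Every monotone scheme on a tree satisfies the condition, as does every scheme on any network that leaves the finisher more than half of the reward. The constant one half is sharp. We also characterize the matrices for which the underlying lottery contest with externalities has a unique pure equilibrium for all such costs.
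\end{abstract}

\section{Introduction}
A participatory sensing campaign needs many volunteers, and it needs them to keep working after they join. Referral programs address the first need by paying passive rewards: when an agent finishes a task, the people who brought her into the system are paid as well. Such schemes are common in multi level marketing \cite{Emek}, and a geometric scheme won the 2009 DARPA Network Challenge \cite{Pickard}.

Kandhway and Kotnis \cite{KK} studied the effect of passive rewards on the second need. In their model, agents on a tree compete for a stream of tasks, and all of them have the same linear cost. Their main theorem says that above a threshold on the reward to cost ratio there is a unique pure strategy Nash equilibrium (PSNE), that it keeps the queue stable, and that it is given by a recursion on the tree. Uniqueness matters to the platform because it rules out a second equilibrium in which tasks pile up. In practice, however, costs differ between agents and grow faster than linearly, and one person may be referred by several others.

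Earlier results cover parts of this wider setting. With a stable queue and no passive rewards the game is a Tullock lottery contest, whose equilibrium is unique for heterogeneous convex costs \cite{SO,CH}. Passive rewards turn it into a contest in which losers care who wins, as in Linster \cite{Linster} and Esteban and Ray \cite{ER}. The latter prove uniqueness for general valuations by restricting the cost, which must be strictly convex with a nonnegative third derivative. This excludes the linear costs of \cite{KK}. Uniqueness results are also known for different network games, such as production and management in hierarchies \cite{NN} and two player contests with effort spillovers \cite{DGZ}.

We ask which reward sharing matrices give uniqueness for \emph{all} increasing, differentiable, convex costs. Assuming that each passive share is smaller than the direct share, we give two exact answers. An equilibrium with a stable queue is always the only equilibrium, pure or mixed, if and only if the matrix is \emph{balanced} (Theorem~\ref{thm:main}). The lottery contest always has a unique PSNE if and only if the matrix is \emph{regular}, which is a weaker condition (Theorem~\ref{thm:contest}). To our knowledge both characterizations are new. Monotone schemes on trees are balanced, so the theorem of \cite{KK}, with its threshold and recursion, extends to heterogeneous convex costs (Theorem~\ref{thm:tree}). Beyond trees it can fail with three agents who have the same linear cost.

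We borrow three tools. The recursion on trees uses the share function method of Cornes and Hartley \cite{CH}. The use of principal minors to prove uniqueness follows Gale and Nikaido \cite{GN}. Balancedness is a weak form of the $n$-step vector condition for linear complementarity problems, and the matrix test in Lemma~\ref{lem:test} is a version of the known link between that condition and hidden Minkowski matrices \cite{PC,ML}.

\section{Model}
\subsection{Task Arrival and Processing}
We use the queueing model of \cite{KK}. The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. Tasks arrive at Poisson rate $\lambda>0$ and wait in a queue. Agent $i$ chooses an effort $x_i\ge0$, which is the rate at which she tries to take a task. We write $X=\sum_i x_i$, and likewise $Y$ for the total of a profile $y$. For $x\ne0$ the vector of shares is $p=x/X$. Agent $i$ finishes tasks at rate $x_i$ if $X\le\lambda$, and at rate $\lambda p_i$ if $X>\lambda$.

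\subsection{Passive Rewards and Utilities}
When $j$ finishes a task, agent $i$ receives a fraction $\delta_{ij}$ of the reward $R$. Throughout the paper we assume
\begin{equation}\label{eq:adm}
\delta_{jj}=\gamma,\quad 0\le\delta_{ij}<\gamma\ \ (i\ne j),\quad \textstyle\sum_i\delta_{ij}\le1 .
\end{equation}
No network structure is imposed. Let $A=[a_{ij}]$ with $a_{ij}=\delta_{ij}/\gamma$. Every matrix with unit diagonal and other entries in $[0,1)$ arises in this way for small $\gamma$. In units of $\gamma R$, the utility of agent $i$ is
\begin{equation}\label{eq:u}
u_i(x)=\frac{\lambda\,(Ax)_i}{\max\{X,\lambda\}}-c_i(x_i).
\end{equation}
By \emph{convex costs} we mean that each marginal cost $m_i=c_i'$ is continuous and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$. Costs are \emph{linear} if each $m_i$ is a positive constant. In \cite{KK}, $m_i=C/(\gamma R)$ for all $i$.

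Two points are needed to compare formulas with \cite{KK}. Its utility for $X\le\lambda$ has an extra factor $\lambda$ in the passive term, which we treat as a misprint. Also, its derivative for $X>\lambda$ takes a factor $\gamma$ out of the passive term, so $\delta_{ij}$ in its equilibrium formulas must be read as $a_{ij}$.

On an acyclic referral network, we call $A$ \emph{monotone} if $a_{ij}=0$ unless $i=j$ or $i$ is an ancestor of $j$, and $a_{ij}\le a_{ik}$ whenever $k$ lies on a directed path from $i$ to $j$. This includes the monotone schemes of \cite{KK}, and does not require anonymity.

\subsection{Effort Zones and Classes of Matrices}
We keep the labels $Z_1$, $Z_2$ and $Z_4$ of \cite{KK} for the zones $X<\lambda$, $X=\lambda$ and $X>\lambda$. The queue is stable exactly in $Z_4$.

Let $\one$ be the all ones column vector and $e_k$ the $k$th unit vector. Let $B=[b_{ij}]=\one\one^\top-A$. For $x\ne0$ put
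\begin{equation}\label{eq:g}
g_i(x)=\frac{\lambda(Bx)_i}{X^2}=\frac{\lambda}{X}\bigl(1-(Ap)_i\bigr)\in\Bigl[0,\frac\lambda X\Bigr].
\end{equation}

\noindent{\bf Contest Points}: A profile $x\neq0$ is a \emph{contest point} if for all $i$,
\begin{equation}\label{eq:cp}
g_i(x)\le m_i(x_i),\quad\text{with equality if }x_i>0 .
\end{equation}
It has at least two active agents, since a sole active agent has $g_i=0$. Contest points are exactly the PSNE of the \emph{lottery contest} with payoffs $\lambda(Ap)_i-c_i(x_i)$ and equal shares at $x=0$. Indeed, in that contest a tiny effort is profitable at $x=0$, and a sole active agent gains by halving her effort. At all other profiles, (\ref{eq:cp}) is the first order condition of a concave problem.

\noindent{\bf Balanced Matrices}: For nonempty $S\subseteq N$, let $A_S$ be the principal submatrix on $S$. If it is nonsingular, let $w^S$ be the unique row vector that vanishes off $S$ and has $(w^SA)_j=1$ for $j\in S$. We call $A$ \emph{balanced} if for every nonempty $S$, the matrix $A_S$ is nonsingular and
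\begin{equation}\label{eq:bal}
w^S\ge0,\qquad w^SA\le\one^\top .
\end{equation}

\noindent{\bf Regular Matrices}: For $S\subseteq N$ and $k\in N$ let
\[
D(S,k)=\det\,[\,2b_{ik}-b_{ij}\,]_{i,j\in S}.
\]
We call $A$ \emph{regular} if $D(S,k)\ge0$ for all $k$ and all $S$ with $|S|\ge2$, with strict inequality when $k\in S$.

\section{Analytical Results}
Costs are convex unless stated otherwise. We begin with two lemmas that hold for every $A$.

\begin{lem}\label{lem:basic}
The utility $u_i$ is concave in $x_i$. Its derivative is $1-m_i(x_i)$ in $Z_1$ and $g_i(x)-m_i(x_i)$ in $Z_4$. In $Z_2$ these are its left and right derivatives, respectively. The PSNE in $Z_4$ are the contest points in $Z_4$. A PSNE and a contest point always exist.
\end{lem}
\begin{pf}
For $X\le\lambda$ the reward term in (\ref{eq:u}) has slope $1$. For $X\ge\lambda$ it equals $\lambda-\lambda(Bx)_i/X$, where $(Bx)_i$ does not depend on $x_i$. Its slope is then $g_i(x)$, which is at most $1$ and nonincreasing in $x_i$. This proves everything except existence.

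The reward term lies in $[0,\lambda]$ and $c_i\to\infty$, so efforts above some $K$ are strictly dominated by zero. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a PSNE \cite{Rosen}. We apply this on $[0,K]^n$.

The same argument gives a PSNE $x$ when the denominator in (\ref{eq:u}) is replaced by $\max\{X,\epsilon\}$. Let $\beta=\min_{i\ne j}b_{ij}>0$. If $X<\epsilon$, every reward has slope $\lambda/\epsilon$. If $X=\epsilon$, the reward of an agent with $p_i\le1/2$ has right slope at least $\lambda\beta/(2\epsilon)$. For small $\epsilon$ both slopes exceed every $m_i(\epsilon)$. Hence $X>\epsilon$, and $x$ satisfies (\ref{eq:cp}).
\end{pf}

\begin{lem}\label{lem:mixed}
Let $\sigma$ be a mixed Nash equilibrium, and let $y_i$ be the largest point in the support of $\sigma_i$. If $Y>\lambda$, then $\sigma$ is pure. If $Y\le\lambda$, then $y$ is a PSNE.
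\end{lem}
\begin{pf}
The supports lie in $[0,K]$. The expected utility $U_i(x_i)$ is continuous and concave, so it is maximal on the convex hull of the support of $\sigma_i$.

\textbf{\emph{Case 1}}: Let $Y>\lambda$, and suppose $\sigma_i$ is not a point mass. Then $U_i$ is constant on $[y_i-\eta,y_i]$ for some $\eta\in(0,Y-\lambda)$. If $y_j=0$ for all $j\neq i$, then $U_i=\lambda-c_i$ on this interval, which is not constant. Otherwise, with positive probability the total effort of the others is positive and exceeds $\lambda-y_i+\eta$. On this event $(Bx)_i>0$ and $u_i$ is strictly concave on the interval. Then so is $U_i$, a contradiction.

\textbf{\emph{Case 2}}: Let $Y\le\lambda$. If $i$ plays $y_i$ and the others follow $\sigma$, the total is at most $\lambda$, and it can equal $\lambda$ only at the profile $y$. The reward term is $1$-Lipschitz in $x_i$, so we may take one sided derivatives under the expectation. By Lemma~\ref{lem:basic}, the right derivative of $u_i$ at $y$ is at most that of $U_i$ at $y_i$, and the left derivatives agree if $y_i>0$. Since $y_i$ maximizes $U_i$, it is a best response at $y$.
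\end{pf}

The next lemma shows what balancedness provides. However the shares are redistributed, some agent's expected reward moves in the same direction as her own share.

\begin{lem}\label{lem:share}
Let $A$ be balanced and let $p,p'$ be probability vectors.

(a) Some $i$ has $p_i>0$, $p_i\ge p_i'$ and $(Ap)_i\ge(Ap')_i$.

(b) If $p\ne p'$, some $i$ has $(p_i-p_i')(Ap-Ap')_i>0$.
\end{lem}
\begin{pf}
Let $z=p-p'$. Since $\one^\top z=0$, for every nonempty $S$,
\begin{equation}\label{eq:key}
\sum_{i\in S}w^S_i(Az)_i=-\sum_{j\notin S}\bigl(1-(w^SA)_j\bigr)z_j .
\end{equation}

(a) Take $S=\{i:p_i>0,\ z_i\ge0\}$. It is nonempty, as otherwise the entries of $p'$ would sum to more than one. Off $S$ we have $z_j\le0$, so the right side of (\ref{eq:key}) is nonnegative. Since $w^S$ is nonnegative and nonzero, $(Az)_i\ge0$ for some $i\in S$.

(b) Suppose $z_i(Az)_i\le0$ for all $i$. Let $S_+$ and $S_-$ be the nonempty sets on which $z$ is positive and negative. For $S=S_+$, the left side of (\ref{eq:key}) is nonpositive and the right side is a sum of nonnegative terms. Thus $(w^{S_+}A)_j=1$ on $S_-$ as well, and so $w^{S_+}=w^{S_+\cup S_-}$. The same argument for $-z$ gives $w^{S_-}=w^{S_+\cup S_-}$. But $w^{S_+}$ and $w^{S_-}$ are nonzero and have disjoint supports.
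\end{pf}

\begin{lem}\label{lem:comp}
Let $A$ be balanced and $x,y\ne0$. Suppose that $g_i(x)\ge m_i(x_i)$ whenever $x_i>0$, and that $g_i(y)\le m_i(y_i)$ for all $i$. Then $X\le Y$. Moreover, there is exactly one contest point.
\end{lem}
\begin{pf}
Let $p=x/X$ and $p'=y/Y$. Suppose $X>Y$, and take $i$ from Lemma~\ref{lem:share}(a). Then $x_i>y_i$. Also $g_i(x)>0$ and $Xg_i(x)\le Yg_i(y)$. Therefore
\begin{equation}\label{eq:chain}
m_i(x_i)\le g_i(x)<g_i(y)\le m_i(y_i),
\end{equation}
which is impossible because $m_i$ is nondecreasing.

Any two contest points $x,y$ therefore have $X=Y$. If they differ, then after exchanging them if necessary, Lemma~\ref{lem:share}(b) gives $i$ with $x_i>y_i$ and $(Ap)_i>(Ap')_i$. This again yields (\ref{eq:chain}).
\end{pf}

For balanced $A$ we denote the contest point by $x^*$. For the converse we need a witness that a matrix is not balanced.

\begin{lem}\label{lem:witness}
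If $A$ is not balanced, there are a set $S$ with $|S|\ge2$ and a vector $z\ne0$ with $\one^\top z=0$ such that either

(a) $z\ge0$ off $S$ and $Az>0$ on $S$, or

(b) $z=0$ off $S$ and $Az=0$ on $S$.
\end{lem}
\begin{pf}
Let $S$ violate the definition. Singletons never do, since $w^{\{i\}}=e_i^\top$. Consider the cone generated by the rows of $A$ indexed by $S$ and the vectors $e_j^\top$, $j\notin S$.

If $\one^\top$ is outside the cone, Farkas' lemma gives $z$ with $Az\ge0$ on $S$, $z\ge0$ off $S$, and $\one^\top z<0$. Adding the positive multiple of $\one$ that makes the sum zero gives (a).

If $\one^\top$ is in the cone, some $w\ge0$ vanishing off $S$ has $wA\le\one^\top$, with equality on $S$. Since $S$ violates the definition, $A_S$ is singular. Extend a null vector $z$ of $A_S$ by zeros. Then $\one^\top z=wAz=0$, which gives (b).
\end{pf}

\begin{thm}[Equilibrium on General Networks]\label{thm:main}
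Under (\ref{eq:adm}), the following are equivalent.

(i) $A$ is balanced.

(ii) For all convex costs, any PSNE in $Z_4$ is the only Nash equilibrium, pure or mixed.

(iii) For all linear costs, any PSNE in $Z_4$ is the only PSNE.

\noindent For balanced $A$, if $X^*>\lambda$ then $x^*$ is the unique equilibrium. If $X^*\le\lambda$, every equilibrium has $X\le\lambda$ almost surely.
\end{thm}
\begin{pf}
Let $A$ be balanced. By Lemmas~\ref{lem:basic}, \ref{lem:mixed} and \ref{lem:comp}, the only possible equilibrium that gives $Z_4$ positive probability is $x^*$, and $x^*$ is such an equilibrium exactly when $X^*>\lambda$. Suppose that $X^*>\lambda$ and that another equilibrium exists. Lemma~\ref{lem:mixed} gives a PSNE $y$ with $Y\le\lambda$, and we examine the right derivatives at $y$.

If $Y=\lambda$, then $g_i(y)\le m_i(y_i)$ for all $i$. Lemma~\ref{lem:comp} gives $X^*\le\lambda$, a contradiction. If $Y<\lambda$, then $m_i(y_i)\ge1$ for all $i$. Some $i$ has $x_i^*>y_i$, and so $1\le m_i(x_i^*)=g_i(x^*)\le\lambda/X^*<1$, again a contradiction. This proves (ii) and the last two assertions. Clearly (ii) implies (iii).

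Now suppose $A$ is not balanced, and take $S$ and $z$ from Lemma~\ref{lem:witness}. Let $p$ be uniform on $S$, so that $0<(Bp)_i<1$ on $S$. Scale $z$ down until $p'=p+z$ is a probability vector, and note that $Bp'=Bp-Az$. For $\theta\in(0,1)$ define linear costs by
\[
m_i=\theta(Bp)_i\ \ (i\in S),\qquad m_i=1\ \ (i\notin S).
\]
The profile $x=(\lambda/\theta)p$ has $g(x)=\theta Bp$, so it is a PSNE in $Z_4$.

In case (a), choose $\theta$ so close to $1$ that $(Bp')_i\le\theta(Bp)_i$ on $S$. At $\lambda p'\in Z_2$, every right derivative is $(Bp')_i-m_i\le0$ and every left derivative is $1-m_i\ge0$. Thus $\lambda p'$ is a second PSNE. In case (b), $p'$ vanishes off $S$ and $Bp'=Bp$ on $S$, so $(\lambda/\theta)p'$ is a second PSNE. In both cases (iii) fails.
\end{pf}

For linear costs the threshold for stability has a closed form. It is the value of a zero sum matrix game.

\begin{cor}\label{cor:value}
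Let $A$ be balanced and let the costs be linear, with $m=(m_1,\dots,m_n)^\top$. Then
\begin{equation}\label{eq:value}
\frac{X^*}{\lambda}=\min_p\max_i\frac{(Bp)_i}{m_i}=\max_{S\ne\emptyset}\frac{w^S\one-1}{w^Sm},
\end{equation}
where $p$ ranges over probability vectors.
\end{cor}
\begin{pf}
Let $v(p)=\max_i(Bp)_i/m_i>0$. The profile $y=\lambda v(p)p$ has $g(y)\le m$, so $X^*\le\lambda v(p)$ by Lemma~\ref{lem:comp}. For $p^*=x^*/X^*$, condition (\ref{eq:cp}) reads $Bp^*\le(X^*/\lambda)m$, with equality on the support of $p^*$. This proves the first formula. Multiplying by $w^S$ gives
\[
(X^*/\lambda)\,w^Sm\ge w^S\one-w^SAp^*\ge w^S\one-1 ,
\]
with equality when $S$ is the support of $p^*$.
\end{pf}

Balancedness involves all subsets of $N$, but $n$ linear programs decide it except in a borderline case. Let $\rho_j$ be the least value of $\one^\top\pi$ subject to
\begin{equation}\label{eq:lp}
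\pi\ge0,\quad \pi_j=0,\quad (A\pi)_i\ge a_{ij}\ \text{ for all } i\ne j .
\end{equation}
This is the number of tasks that the other agents must finish to replace their passive income from one task of $j$. Let $\rho=\max_j\rho_j$. The next lemma adapts \cite{PC,ML}, and we prove the form that we need.

\begin{lem}\label{lem:test}
If $\rho<1$, then $A$ is balanced. If $A$ is balanced, then $\rho\le1$.
\end{lem}
\begin{pf}
Let $\rho<1$, and let the $j$th column of $\Pi$ be an optimal $\pi$ for agent $j$. Put $P=I-\Pi$. By (\ref{eq:lp}), both $P$ and $AP$ have nonpositive off diagonal entries. Also $\one^\top P>0$ and $P^{-1}=\sum_{k\ge0}\Pi^k$, so $r=P^{-1}\one$ is positive.

Let $z\ne0$ satisfy $\one^\top z=0$, and put $h=P^{-1}z$. Since $h\neq0$ and $\one^\top Ph=0$, some entry of $h$ is negative. Choose $\tau>0$ such that $h+\tau r$ is nonnegative and has a zero entry $i$. Applying row $i$ of $P$ and of $AP$ to this vector gives
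\[
z_i+\tau\le0,\qquad (Az)_i+\tau(A\one)_i\le0 .
\]
So $z_i<0$ and $(Az)_i<0$. This excludes both witnesses in Lemma~\ref{lem:witness}, and hence $A$ is balanced.

Conversely, let $A$ be balanced and fix $j$. Brouwer's theorem gives $\pi\in[0,1]^n$ with $\pi_j=0$ and
\[
\pi_i=\max\Bigl\{0,\ a_{ij}-\sum_{k\ne i}a_{ik}\pi_k\Bigr\}\quad(i\ne j).
\]
This $\pi$ satisfies (\ref{eq:lp}), with $(A\pi)_i=a_{ij}$ on its support $S$. Either $\pi=0$, or $\one^\top\pi=w^SA\pi=(w^SA)_j\le1$.
\end{pf}

\textbf{We now return to referral trees.} Let $T_i$ be the subtree rooted at $i$. For $t\ge0$, working up from the leaves, let $f_i(t)$ be the least $s\ge0$ such that
\begin{equation}\label{eq:f}
s+\frac t\lambda\,m_i(ts)\ \ge\ 1-\sum_{j\in T_i\setminus\{i\}}a_{ij}f_j(t).
\end{equation}
Let $F(t)=\sum_if_i(t)$. The effort sharing function of \cite{KK} is $f_i(0)$.

\begin{thm}[Equilibrium on Trees]\label{thm:tree}
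Every monotone $A$ on a rooted tree or forest is balanced. For any convex costs, $X^*$ is the unique positive root of $F(t)=1$, and $x_i^*=X^*f_i(X^*)$. A PSNE in $Z_4$ exists if and only if $F(\lambda)>1$. In that case $x^*$ is the only Nash equilibrium, pure or mixed.
\end{thm}
\begin{pf}
\textbf{\emph{Step 1}}: For each $j$ we build a solution $\pi^j$ of (\ref{eq:lp}) that has sum less than $1$ and is supported on the proper ancestors of $j$. For a root take $\pi^j=0$. If $j$ has parent $k$, take
\[
\pi^j=a_{kj}e_k+(1-a_{kj})\pi^k .
\]
Its sum is less than $1$ because $a_{kj}<1$. Clearly $(A\pi^j)_k\ge a_{kj}$. For $i\ne j,k$ we have $(A\pi^k)_i\ge a_{ik}$ by induction, and so $(A\pi^j)_i\ge a_{ik}\ge a_{ij}$. By Lemma~\ref{lem:test}, $A$ is balanced.

\textbf{\emph{Step 2}}: Let $t>0$ and let $p$ be a probability vector. By (\ref{eq:g}), $tp$ is a contest point if and only if for all $i$,
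\[
p_i+\frac t\lambda m_i(tp_i)\ge1-\sum_{j\in T_i\setminus\{i\}}a_{ij}p_j ,
\]
with equality when $p_i>0$. The left side is strictly increasing in $p_i$. By induction from the leaves, these conditions say that $p_i=f_i(t)$ for all $i$. Lemma~\ref{lem:comp} now shows that $X^*$ is the only positive root of $F=1$, and gives the formula for $x^*$.

\textbf{\emph{Step 3}}: The left side of (\ref{eq:f}) is continuous in $(s,t)$ and grows in $s$ at rate at least $1$. Hence each $f_i$ is continuous. At $t=0$ we have $Af(0)\ge\one$. Choosing $j$ with $f_j(0)>0$ and $i\ne j$ gives $F(0)>(Af(0))_i\ge1$. If $t>0$ and $f_i(t)>0$, equality in (\ref{eq:f}) gives $m_i(tf_i(t))\le\lambda/t$. Thus $f_i(t)<1/t$ once $t>\lambda/m_i(1)$, and $F(t)\to0$. It follows that $F>1$ below $X^*$ and $F<1$ above it. So $X^*>\lambda$ exactly when $F(\lambda)>1$, and Theorem~\ref{thm:main} finishes the proof.
\end{pf}

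If every $m_i$ equals $C/(\gamma R)$, then $f_i(t)=f_i(0)\max\{0,1-tC/(\lambda\gamma R)\}$. The condition $F(\lambda)>1$ becomes $\gamma R/C>F(0)/(F(0)-1)$, which is region $R_4$ of \cite{KK}, and we recover their formula
\[
x_i^*=\frac{\lambda\gamma R}{C}\,\frac{F(0)-1}{F(0)^2}\,f_i(0).
\]

A platform can guarantee balancedness through the direct share or through the shape of the network. Both guarantees are sharp.

\begin{cor}\label{cor:sharp}
(a) Fix $\gamma\in(0,1)$. All schemes satisfying (\ref{eq:adm}), for all $n$, are balanced if and only if $\gamma>1/2$.

(b) Fix an acyclic referral network. All monotone matrices $A$ on it are balanced if and only if its ancestor relation is that of a forest.
\end{cor}
\begin{pf}
(a) If $\gamma>1/2$, then $\pi_i=a_{ij}$ for $i\ne j$ solves (\ref{eq:lp}) with sum at most $1/\gamma-1<1$. If $\gamma\le1/2$, place four agents on a cycle, with $a_{ij}=1/2$ for neighbors and $a_{ij}=0$ for opposite agents. Then (\ref{eq:adm}) holds, but $A$ has the null vector $(1,-1,1,-1)^\top$.

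(b) Sufficiency follows from Theorem~\ref{thm:tree}. If the relation is not that of a forest, some $j$ has two ancestors $i,k$, neither of which is an ancestor of the other. Let every agent receive $3/4$ of the direct share from each proper descendant. This matrix is monotone, and $(w^{\{i,k\}}A)_j=3/2$ violates (\ref{eq:bal}).
\end{pf}

\textbf{Finally, we consider uniqueness inside $Z_4$.} In case (a) of the proof of Theorem~\ref{thm:main}, the second equilibrium lies in $Z_2$. So an unbalanced matrix may still give a unique equilibrium in the lottery contest. The next theorem says exactly when it does so for all costs.

\begin{thm}[PSNE of the Lottery Contest]\label{thm:contest}
Under (\ref{eq:adm}), the following are equivalent.

(i) $A$ is regular.

(ii) For all convex costs, the lottery contest has exactly one PSNE.

(iii) For all convex costs, the game (\ref{eq:u}) has at most one PSNE in $Z_4$.
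\end{thm}
\begin{pf}
For a probability vector $q$ let $J(q)=2Bq\one^\top-B$. For fixed $M$, the determinant of $M+u\one^\top$ is affine in $u$. Therefore
\begin{equation}\label{eq:minor}
\det J(q)_S=\sum_{k\in N}q_kD(S,k).
\end{equation}
For nonzero profiles $x=Xp$ and $y=Yp'$, and $q=(p+p')/2$, we have the exact identity
\begin{equation}\label{eq:secant}
g(x)-g(y)=-\frac{\lambda}{XY}\,J(q)(x-y),
\end{equation}
since both sides equal $\lambda B(Yp-Xp')/(XY)$.

(i)$\Rightarrow$(ii): Existence is in Lemma~\ref{lem:basic}. Suppose $x\ne y$ are contest points, and let $U$ be the support of $q$. Then $|U|\ge2$, so the diagonal entries $2(Bq)_i$ of $J(q)_U$ are positive. Its larger principal minors are positive by (\ref{eq:minor}) and regularity. If all principal minors of a matrix $M$ are positive, then every $z\ne0$ has an index with $z_i(Mz)_i>0$ \cite{FP,GN}. Apply this to $x-y$, which vanishes off $U$. By (\ref{eq:secant}), after exchanging $x$ and $y$ if necessary, some $i$ has $x_i>y_i$ and $g_i(x)<g_i(y)$. This gives the contradiction (\ref{eq:chain}).

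(ii)$\Rightarrow$(iii) follows from Lemma~\ref{lem:basic}.

(iii)$\Rightarrow$(i): Let $(S,k)$ violate regularity, and put $U=S\cup\{k\}$. We construct two PSNE in $Z_4$.

\textbf{\emph{Step 1}}: We find $q$ with support $U$ and a nonnegative diagonal matrix $E$ such that $J(q)_U+E$ is singular.

Suppose $k\in S$. Every $q$ that vanishes off $S$ has $J(q)_S=-B_S(I-2q_S\one^\top)$, whose determinant is $-\det(-B_S)$. Taking $q=e_k$ shows that this number is $D(S,k)\le0$. We choose $q$ uniform on $S$ and start from $E=0$.

Suppose $k\notin S$. Choose $q$ with support $U$ so close to $e_k$ that $\det J(q)_S<0$. For $E=Le_ke_k^\top$ with $L$ large,
\[
\det(J(q)_U+E)=\det J(q)_U+L\det J(q)_S<0 .
\]
In both cases the determinant is nonpositive, and it becomes positive when a large multiple of $I$ is added to $E$. By continuity some nonnegative multiple makes it zero.

\textbf{\emph{Step 2}}: Let $z\neq0$ be a null vector of $J(q)_U+E$, extended by zeros. Put
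\[
t=1+\one^\top z,\quad p=\frac{2q+z}{1+t},\quad p'=\frac{2tq-z}{1+t}.
\]
Scale $z$ down until $t>1/2$ and $p,p'$ are probability vectors with support $U$. The profiles $x=2\lambda tp$ and $y=2\lambda p'$ lie in $Z_4$. We have $(p+p')/2=q$ and $x-y=2\lambda z\ne0$. For $i\in U$, both $g_i(x)$ and $g_i(y)$ are positive, and (\ref{eq:secant}) gives
\[
g_i(x)-g_i(y)=\frac{\lambda E_{ii}}{XY}\,(x_i-y_i).
\]
Hence there is a positive, continuous, nondecreasing $m_i$ with $m_i(x_i)=g_i(x)$ and $m_i(y_i)=g_i(y)$. Set $m_i=1$ off $U$. Then $x$ and $y$ both satisfy (\ref{eq:cp}), so (iii) fails.
\end{pf}

\textbf{In summary}, reward sharing matrices fall into three classes. For a balanced matrix, an equilibrium with a stable queue excludes all others. For a regular matrix that is not balanced, there is at most one such equilibrium, but for some linear costs it coexists with a critically loaded one. For any other matrix, some convex costs give two equilibria with a stable queue.

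\section{Numerical Results}
The following examples are exact, and can be checked from (\ref{eq:g}) and Lemma~\ref{lem:basic}.

\noindent{\bf Unequal Costs on a Tree}: Let agent 1 recruit agents 2 and 3 under the DARPA scheme, so that $a_{12}=a_{13}=1/2$. For $m=(\frac15,\frac15,\frac15)$ the unique equilibrium is $\lambda(0,\frac54,\frac54)$, and the recruiter free rides. If her cost is halved, the maximum in (\ref{eq:value}) is $10/3$, attained at $w^N=(1,\frac12,\frac12)$. The unique equilibrium is then $\frac{10\lambda}{9}(1,1,1)$. Thus position in the tree does not by itself determine who free rides.

\noindent{\bf A Shared Recruit}: Let agents 1 and 2 both refer agent 3, with $a_{13}=a_{23}=\alpha$ and no other passive rewards. Here $w^N=(1,1,1-2\alpha)$, $(w^{\{1,2\}}A)_3=2\alpha$ and $D(\{1,2\},3)=3-4\alpha$. The remaining conditions hold for every $\alpha\in[0,1)$. So the matrix is balanced exactly when $\alpha\le1/2$, and regular exactly when $\alpha\le3/4$.

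Take $\alpha=3/4$ and identical linear costs $m_i=1/4$. Then $\lambda(\frac29,\frac29,\frac89)$ is a PSNE with a stable queue. The profile $(0,0,\lambda)$ is also a PSNE. In it both recruiters are idle and the queue is critically loaded. The conclusion of \cite{KK} therefore fails on this network even with identical costs.

Take $\alpha=9/10$, $m_1=m_2=1/10$, and any convex cost for agent 3 with $m_3(\frac{21\lambda}{16})=\frac1{12}$ and $m_3(\frac{3\lambda}2)=\frac18$. Then $\lambda(\frac3{32},\frac3{32},\frac{21}{16})$ and $\lambda(\frac14,\frac14,\frac32)$ are both PSNE in $Z_4$.

\section{Conclusions}
For passive shares below the direct share, we characterized the reward sharing matrices under which an equilibrium with a stable queue is the only equilibrium for all convex costs. We also characterized those under which the lottery contest always has a unique PSNE. A platform that does not know the costs can secure the first property by using a monotone scheme on a tree, or by leaving the finisher more than half of the reward. On a tree, a single pass from the leaves then decides whether given costs lead to a stable queue. Our results concern Nash equilibria under complete information. Correlated equilibria and the convergence of learning dynamics are not addressed here.

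\begin{thebibliography}{99}
\footnotesize
\bibitem{Emek} Y. Emek, R. Karidi, M. Tennenholtz, and A. Zohar, ``Mechanisms for multi-level marketing,'' in \emph{Proc. ACM EC}, 2011.
\bibitem{Pickard} G. Pickard \emph{et al.}, ``Time-critical social mobilization,'' \emph{Science}, vol. 334, 2011.
\bibitem{KK} K. Kandhway and B. Kotnis, ``Game theoretic analysis of tree based referrals for crowd sensing social systems with passive rewards,'' arXiv:1601.07505, 2016.
\bibitem{SO} F. Szidarovszky and K. Okuguchi, ``On the existence and uniqueness of pure Nash equilibrium in rent-seeking games,'' \emph{Games Econ. Behav.}, vol. 18, 1997.
\bibitem{CH} R. Cornes and R. Hartley, ``Asymmetric contests with general technologies,'' \emph{Econ. Theory}, vol. 26, 2005.
\bibitem{Linster} B. G. Linster, ``A generalized model of rent-seeking behavior,'' \emph{Public Choice}, vol. 77, 1993.
\bibitem{ER} J. Esteban and D. Ray, ``Conflict and distribution,'' \emph{J. Econ. Theory}, vol. 87, 1999.
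\bibitem{NN} S. Nath and B. Narayanaswamy, ``Game theoretic analysis of production-management effort distribution in organizational networks,'' arXiv:1302.3045.
\bibitem{DGZ} M. Dziubi\'nski, S. Goyal, and J. Zhou, ``Interconnected contests,'' arXiv:2510.11452, 2025.
\bibitem{GN} D. Gale and H. Nikaido, ``The Jacobian matrix and global univalence of mappings,'' \emph{Math. Ann.}, vol. 159, 1965.
\bibitem{PC} J.-S. Pang and R. Chandrasekaran, ``Linear complementarity problems solvable by a polynomially bounded pivoting algorithm,'' \emph{Math. Programming Study}, vol. 25, 1985.
\bibitem{ML} W. D. Morris and J. Lawrence, ``Geometric properties of hidden Minkowski matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 10, 1989.
\bibitem{Rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\bibitem{FP} M. Fiedler and V. Pt\'ak, ``On matrices with non-positive off-diagonal elements and positive principal minors,'' \emph{Czechoslovak Math. J.}, vol. 12, 1962.
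\end{thebibliography}

\end{document}
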